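\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\st}{\le_{\rm st}}
\newcommand{\maj}{\preceq_{\rm m}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Characterization of Stochastic Dominance\\ for Compound Binomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider weighted sums of iid compound binomial risks whose claims are nonnegative and not identically zero. Zeng, Zou, Su and Hu showed that balancing the weights increases the sum in the usual stochastic order, for every success probability, exactly when the claim distribution is inverted concave. Dominance over a single risk corresponds in the same way to inverted subadditivity. We give one short, self-contained proof of both equivalences. Its sufficiency half is a single conditioning step and quotes no earlier dominance theorem for infinite-mean risks. We also show that their comparison for inverted concave losses triggered by events holds if and only if the events are exchangeable, so that equal probabilities do not suffice for three or more losses. The negative binomial analogue of their characterization is shown to be false.
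\end{abstract}

\section{Introduction}

Diversification can make an infinite-mean loss stochastically larger. For iid random variables $X_1,\ldots,X_n$, two forms of this effect have been studied:
\begin{equation}
 \sum_{i=1}^n\eta_iX_i\st\sum_{i=1}^n\theta_iX_i
 \quad\text{for all }\bm\theta,\bm\eta\in\R_+^n\text{ with }\bm\theta\maj\bm\eta,
 \tag{SD}
\end{equation}
and its special case
\begin{equation}
 \Big(\sum_{i=1}^n\theta_i\Big)X_1\st\sum_{i=1}^n\theta_iX_i
 \quad\text{for all }\bm\theta\in\R_+^n.
 \tag{SD$^*$}
\end{equation}
Here $U\st V$ means that $\P(U>x)\le\P(V>x)$ for all $x$, and $\maj$ denotes majorization.

Property (SD) was obtained by \citet{Ibr05} for positive stable laws and by \citet{CHWZ25} for infinite-mean Pareto laws. \citet{CHSZ26} proved it for the class $\HH$ of inverted concave distributions, and \citet{ALO25} proved (SD$^*$) for the larger class $\HH^*$ of inverted subadditive distributions. For compound sums these conditions on the claims also become necessary, once the dominance is required at every claim frequency. This was shown by \citet{CHSZ26} for Poisson counts, extended by \citet{LM26} to L\'evy processes of bounded variation, and shown by \citet[Theorem 5.1]{ZZSH25} for binomial counts.

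The binomial theorem is our subject. The only proof we know of, that of \citet{ZZSH25}, obtains sufficiency in three stages. It quotes the iid dominance theorems, extends them to losses triggered by events through a case analysis, and then adds up triggered losses. We observe that the conditioning behind the first stage, due to \citet{CHSZ26}, can be applied directly to triggered losses, where the trigger is merely a factor inside an expectation. This gives the following.

\begin{itemize}
 \item \textbf{A direct proof of the binomial theorem} (Theorem \ref{th-main}). One short lemma replaces the first two stages, for $\HH$ and $\HH^*$ together and with zero weights included. No continuity of the claim distribution is assumed.
 \item \textbf{Two limits of the theory} (Section \ref{sect-5}). Theorem 4.1 of \citet{ZZSH25} on triggered losses is false as stated for $n\ge3$, and the same lemma proves it under the exact condition, exchangeability. We also answer their question on negative binomial counts in the negative.
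\end{itemize}

Section \ref{sect-2} fixes the definitions. Sections \ref{sect-3} and \ref{sect-4} contain the whole proof. Section \ref{sect-5} gives the two complements, which the proof does not use, and Section \ref{sect-6} closes with two questions.

We write $\R_+=[0,\infty)$, $[n]=\{1,\ldots,n\}$ and $\Fbar=1-F$, and use monotonicity in the weak sense. The integer $n\ge2$ is arbitrary and fixed. A distribution satisfies (SD) or (SD$^*$) if $n$ iid variables with that distribution do.

\section{Preliminaries}
\label{sect-2}

\subsection{Definitions}

The claim distribution $F$ always satisfies $F(0-)=0$ and $F(0)<1$. The second condition only rules out claims that vanish identically. For $Z\sim F$, put
$$
  h(t)=\P(tZ>1),\quad t\in\R_+.
$$
Thus $h(t)=\Fbar(1/t)$ for $t>0$, $h$ is increasing, and $h(0+)=h(0)=0$.

\begin{definition}[\citealp{ALO25,CHSZ26}]
We write $F\in\HH$ if $h$ is concave, and $F\in\HH^*$ if $h$ is subadditive, that is, $h(s+t)\le h(s)+h(t)$ for all $s,t\in\R_+$.
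\end{definition}

A point mass at a positive number meets neither condition, so these are exactly the classes of non-degenerate distributions used by \citet{ZZSH25}.

For $\bm\theta,\bm\eta\in\R_+^n$, the relation $\bm\theta\maj\bm\eta$ means that the two vectors have equal sums and that, for each $k$, the $k$ smallest coordinates of $\bm\theta$ add up to at least as much as those of $\bm\eta$.

\begin{definition}
A \emph{transfer} (or T-transform) $(c,d)\to(a,b)$ replaces two coordinates $c,d\ge0$ of a vector by
$$
  a=\lambda c+(1-\lambda)d,\qquad b=(1-\lambda)c+\lambda d,
$$
where $\lambda\in[0,1]$. A \emph{split} is a transfer with $d=0$.
\end{definition}

By the definitions, a concave [resp.\ subadditive] function $g$ with $g(0)=0$ satisfies
\begin{equation}
 \label{eq-g}
  g(c)+g(d)\le g(a)+g(b)\quad\text{for every transfer [resp.\ split] }(c,d)\to(a,b).
\end{equation}

\subsection{Two standard facts}

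\begin{itemize}
 \item[(A)] $\bm\theta\maj\bm\eta$ if and only if finitely many transfers lead from $\bm\eta$ to $\bm\theta$ \citep[Section 1.A.3]{MOA11}. Clearly, $n-1$ splits lead from $(\sum_i\theta_i,0,\ldots,0)$ to $\bm\theta$.
 \item[(B)] If $U\st V$ and $W$ is independent of $(U,V)$, then $U+W\st V+W$, as one sees by conditioning on $W$.
\end{itemize}

\section{Stochastic dominance for two triggered losses}
\label{sect-3}

\begin{lemma}
\label{le-two}
Let $Z,Z'$ be iid with distribution $F\in\HH$ {\rm[}resp.\ $\HH^*${\rm]}. Let $(I,I')$ be a pair of Bernoulli variables with equal means, independent of $(Z,Z')$, and put $X=IZ$, $X'=I'Z'$. Then, for every transfer {\rm[}resp.\ split{\rm]} $(c,d)\to(a,b)$,
$$
  cX+dX'\st aX+bX'.
$$
\end{lemma}

\begin{proof}
By scaling, let $a+b=c+d=1$. Survival functions are right-continuous, so it is enough to compare them at a point $x>0$. For $t\in[0,1]$, define
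$$
  g(t)=\P\big(X'\le x<tX+(1-t)X'\big),
$$
so that $g(0)=0$. A convex combination of $X$ and $X'$ exceeds $x$ if both variables do, and does not if neither does. The pair $(X,X')$ is exchangeable because $\E I=\E I'$. Hence
\begin{equation}
 \label{eq-dec}
  \P\big(tX+(1-t)X'>x\big)=\P(X>x,\,X'>x)+g(t)+g(1-t).
\end{equation}
Conditioning on $(I,X')$ gives
\begin{equation}
 \label{eq-mix}
  g(t)=\E\big[I\,\mathbf 1_{\{X'\le x\}}\,h(\varphi_{X'}(t))\big],
  \qquad \varphi_y(t)=\frac{t}{x-y+ty},\quad\varphi_y(0)=0.
\end{equation}
For $0\le y\le x$, the function $\varphi_y$ is concave on $[0,1]$ and vanishes at $0$, so it is also subadditive. Since $h$ is increasing and concave [resp.\ subadditive], each $h\circ\varphi_y$ is concave [resp.\ subadditive], and therefore so is $g$. Now take $t=c$ and $t=a$ in \eqref{eq-dec} and apply \eqref{eq-g}.
\end{proof}

\section{Compound binomial distributions}
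\label{sect-4}

Let $C_{\rm b}(m,p;F)$ be the law of $Z_1+\cdots+Z_N$, where the claims $Z_k\sim F$ and the count $N\sim{\rm B}(m,p)$ are all independent. The following is Theorem 5.1 of \citet{ZZSH25}, where it is stated for $m\ge2$.

\begin{theorem}
\label{th-main}
Fix an integer $m\ge1$, and let $F(0-)=0$ and $F(0)<1$.
\begin{itemize}
 \item[{\rm(i)}] $F\in\HH$ if and only if {\rm(SD)} holds for $C_{\rm b}(m,p;F)$ at every $p\in(0,1)$.
 \item[{\rm(ii)}] $F\in\HH^*$ if and only if {\rm(SD$^*$)} holds for $C_{\rm b}(m,p;F)$ at every $p\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take independent variables $I_{ik}\sim{\rm B}(1,p)$ and $Z_{ik}\sim F$ for $i\in[n]$, $k\in[m]$, and put $X_{ik}=I_{ik}Z_{ik}$. Each $Y_i=\sum_kX_{ik}$ adds up a ${\rm B}(m,p)$ number of claims, so the $Y_i$ are iid with law $C_{\rm b}(m,p;F)$.

\smallskip
\emph{Sufficiency.}\ \ Let $F\in\HH$ [resp.\ $\HH^*$]. In a weighted sum of $Y_1,\ldots,Y_n$, a transfer [resp.\ split] between the weights of $Y_i$ and $Y_j$ replaces $cX_{ik}+dX_{jk}$ by $aX_{ik}+bX_{jk}$ for each $k\in[m]$. Make these $m$ replacements one at a time. By Lemma \ref{le-two} and (B), each increases the sum stochastically. Now (A) yields (SD) [resp.\ (SD$^*$)].

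\smallskip
\emph{Necessity.}\ \ The probability that $Y_1$ and $Y_2$ together contain more than one claim is $O(p^2)$ as $p\downarrow0$. Thus, for $a,b\ge0$,
$$
  \P(aY_1+bY_2>1)=mp(1-p)^{2m-1}\big[h(a)+h(b)\big]+O(p^2).
$$
Apply (SD) [resp.\ (SD$^*$)] with all weights but the first two equal to zero, divide by $mp$, and let $p\downarrow0$. We obtain $h(c)+h(d)\le h(a)+h(b)$ for every transfer [resp.\ split].

For splits, this is subadditivity. For transfers, $a=b$ gives midpoint concavity, and hence the concavity inequality with dyadic coefficients. As $h$ is increasing, for $s<t$, $\lambda\in(0,1)$ and dyadic $r\in(\lambda,1)$,
$$
  h\big(\lambda s+(1-\lambda)t\big)\ge h\big(rs+(1-r)t\big)\ge rh(s)+(1-r)h(t).
$$
Letting $r\downarrow\lambda$ shows that $h$ is concave.
\end{proof}

\begin{remark}[Relation to earlier proofs]
For $I=I'=1$, the decomposition \eqref{eq-dec} and the use of the concavity of $\varphi_y$ are due to \citet[proof of Theorem 1]{CHSZ26}. The Bernoulli representation and the expansion in $p$ are those of \citet{ZZSH25}, the expansion following the Poisson case in \citet{CHSZ26}.

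The saving comes from \eqref{eq-mix}. It absorbs the triggers, so no iid theorem has to be proved first and no cases have to be distinguished according to which events occur. It also holds at $t=0$ and preserves both concavity and subadditivity, so zero weights and part (ii) need no argument of their own. The two iid theorems that were inputs to the earlier proof now come out as the case $m=p=1$ of the sufficiency argument.
\end{remark}

\section{Dependent triggers and negative binomial counts}
\label{sect-5}

\subsection{Losses triggered by dependent events}

Let $Z_1,\ldots,Z_n$ be iid with distribution $F$, and let $\bm I=(I_1,\ldots,I_n)$ be a vector of Bernoulli variables independent of them. For $F\in\HH$, Theorem 4.1 of \citet{ZZSH25} asserts that
\begin{equation}
 \label{eq-trig}
  \sum_{i=1}^n\eta_iI_iZ_i\st\sum_{i=1}^n\theta_iI_iZ_i
  \quad\text{for all }\bm\theta,\bm\eta\in\R_+^n\text{ with }\bm\theta\maj\bm\eta,
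\end{equation}
provided only that the $I_i$ have equal means. The same is asserted for infinite-mean Pareto losses in \citet[Theorem 2]{CHWZ25}. For $n=2$ this is Lemma \ref{le-two}, and it is the only case used in the earlier proof of Theorem \ref{th-main}. For larger $n$ it fails.

\begin{example}
Let $\Fbar(x)=1/x$ for $x\ge1$. Then $h(t)=\min\{t,1\}$, so $F\in\HH$. Take
$$
  I_1=I_2=1-I_3\sim{\rm B}(1,\tfrac12),\qquad
  \bm\theta=(\tfrac13,\tfrac13,\tfrac13)\maj(\tfrac14,\tfrac14,\tfrac12)=\bm\eta.
$$
The left side of \eqref{eq-trig} is at least $1/2$ almost surely. The right side is below $1/2$ on $\{I_3=1,\,Z_3<3/2\}$, an event of probability $1/6$.
\end{example}

The earlier argument needs $I_i$ and $I_j$ to have equal means \emph{conditionally on the other triggers}. The next result shows that this cannot be avoided.

\begin{proposition}
\label{pr-exch}
\
\begin{itemize}
 \item[{\rm(i)}] For every $F\in\HH$, \eqref{eq-trig} holds if and only if $\bm I$ is exchangeable.
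 \item[{\rm(ii)}] If $F\in\HH^*$ and $\bm I$ is exchangeable, then $(\sum_i\theta_i)I_1Z_1\st\sum_i\theta_iI_iZ_i$ for all $\bm\theta\in\R_+^n$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\bm I$ be exchangeable, and consider a transfer [resp.\ split] between coordinates $i$ and $j$. Conditionally on all $(I_\ell,Z_\ell)$ with $\ell\ne i,j$, the other terms of the sum are constant, and $(I_i,I_j,Z_i,Z_j)$ meets the hypotheses of Lemma \ref{le-two}. Averaging the conditional inequality and using (A) proves (ii) and the ``if'' part of (i).

Conversely, assume \eqref{eq-trig}. The indicator vectors of two subsets of $[n]$ of equal size majorize each other. Hence $u(S)=\P(\sum_{i\in S}I_iZ_i=0)$ depends only on $|S|$. By inclusion--exclusion,
$$
  \Fbar(0)^{|S|}\,\P(I_i=1\text{ for all }i\in S)=\sum_{T\subseteq S}(-1)^{|T|}u(T).
$$
Since $\Fbar(0)>0$, the probabilities on the left depend only on $|S|$. They determine the law of $\bm I$, which is therefore exchangeable.
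\end{proof}

\subsection{Compound negative binomial distributions}

\citet{ZZSH25} left open whether Theorem \ref{th-main} carries over to negative binomial counts. Sufficiency fails in both parts, for every shape parameter $\alpha>0$.

\begin{example}
\label{ex-nb}
Again let the claims be iid with $\Fbar(x)=1/x$ for $x\ge1$, so that $F\in\HH\subset\HH^*$. For $x\ge2$,
$$
  \P(Z_1+Z_2>x)=\frac1{x-1}+\int_1^{x-1}\frac{{\rm d}z}{z^2(x-z)}
  =\frac2x+\frac{2\log(x-1)}{x^2}.
$$
For $0<t\le1/2$, put $e_k(t)=\P\big(t(Z_1+\cdots+Z_k)>1\big)-kt$. Then $e_0=e_1=0$, $|e_k|\le k$, and $e_2(t)=2t^2\log(1/t-1)$.

For $\beta>0$ and $q\in(0,1)$, let $T_\beta$ be the compound sum with count distribution $\P(N=k)=\binom{\beta+k-1}{k}(1-q)^\beta q^k$, $k\ge0$. Since $\E[N\mathbf 1_{\{N\ge3\}}]=O(q^3)$ as $q\downarrow0$,
$$
  \P(tT_\beta>1)=t\,\E N+\E\,e_N(t)
  =\frac{t\beta q}{1-q}+\frac{\beta(\beta+1)}2\,e_2(t)\,q^2+O(q^3).
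$$
If $Y_1,Y_2$ are independent copies of $T_\alpha$, then $Y_1+Y_2$ has the law of $T_{2\alpha}$. So, for $0<t\le1/4$,
$$
  \P(tY_1+tY_2>1)-\P(2tY_1>1)
  =\alpha\Big[2\alpha+1-\frac{\alpha+1}2\cdot\frac{e_2(2t)}{e_2(t)}\Big]e_2(t)\,q^2+O(q^3).
$$
As $t\downarrow0$, we have $e_2(2t)/e_2(t)\to4$, and the bracket tends to $-1$. Fix $t$ for which it is negative. The difference is then negative for all small $q$, so (SD$^*$) and (SD) both fail.
\end{example}

\section{Discussions}
\label{sect-6}

Two questions are not settled here. First, Theorem 4.2 of \citet{ZZSH25} states Proposition \ref{pr-exch}(ii) assuming only equal means. For $n\ge3$ and non-exchangeable triggers, we neither prove nor refute that statement. Second, binomial and Poisson counts yield (SD) for every $F\in\HH$, whereas Example \ref{ex-nb} shows that negative binomial counts need not. We do not know a description of all count distributions with this property.

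\end{document}
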